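# A SHORT PROOF OF EFFICIENCY IN INDEPENDENT COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

The main theorem of Chen and Bickel (2006) asserts that their algorithm EFFICA converges to an asymptotically efficient estimate of the unmixing matrix. We give a short proof of efficiency by comparing every fitted score with one deterministic spline. The printed statement is false, and we repair it in two ways. For a slightly regularized algorithm, its entire conclusion holds under a subset of its hypotheses. For the unaltered algorithm, all iterates after the first $\log n$ are efficient under a tail condition, which is automatic if the sources have a moment of order $22/9$. Two counterexamples show that neither change to the statement can simply be omitted.

**1. Introduction.** In independent component analysis (ICA) one observes $n$ independent copies of
$$X=W_P^{-1}S,$$
where $S_1,\dots,S_m$ are independent with unknown densities $r_1,\dots,r_m$. The goal is to estimate $W_P$. Chen and Bickel [5] fit the scores $\phi_i=-r_i'/r_i$ by B-splines, following Cox [6] and Jin [10]. They insert the fits into the efficient score (see also [1]) and run a Newton-type iteration, EFFICA. Their Theorem 3.1 states that this iteration has a limit with probability tending to one, and that the limit is efficient.

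Later work has concerned other procedures. Ilmonen and Paindaveine [9] and Hallin and Mehta [7] construct rank-based estimates that are efficient at chosen reference densities. Lee and Mesters [12] and Hoesch, Lee and Mesters [8] use spline scores for inference that is robust to nearly Gaussian sources. We know of no second proof for the EFFICA iteration.

The argument in [5] follows the density and score of every mixture $wX$ near a source. It needs sup-norm spline approximation of these scores, exponential inequalities based on bracketing entropy, and the Iteration Theorem of [3]. We use none of these. Near $W_P$, every fitted score is close to a single function, the $L^2$ projection of the true score on the spline space. This follows from the mean value theorem and Chebyshev's inequality. The projection need only converge in $L^2$, at no particular rate. The one empirical process result we quote is the Donsker property of VC classes, which handles a sample median.

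The theorem cannot be proved exactly as printed. The estimating function has jumps, and the iteration fails to converge even for logistic sources. Moreover, if a source has barely two moments, one large observation can keep the iteration away from the efficient estimate. Theorem 3.1 below gives two corrected forms. One keeps the conclusion and adjusts the algorithm, and the other keeps the algorithm and adjusts the statement.

Several ideas are borrowed. Relative coordinates are as in Cardoso and Laheld [4]. The perturbation of normal equations is standard for series estimates [13]. It also appears in [5], as does the use of independence to absorb the error in the spline coefficients. The median is expanded in the manner of Bahadur [2]. Johansen and Nielsen [11] analyze a different discontinuous iteration through an approximate fixed point, as we do here.

Section 2 describes the algorithms and Section 3 states the theorem. The proof occupies Sections 4 and 5 and a short Appendix. Section 6 gives the counterexamples and is not used in the proof.

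*Notation.* We write $|\cdot|$ for the Euclidean or Frobenius norm and identify an $m\times m$ matrix with its vectorization. Population and empirical means are $P$ (or $E$) and $P_n$, and $\|f\|_n^2=P_n|f|^2$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

## 2. Semiparametric inference.

2.1. *The efficient score.* Let $\kappa(s)=2\cdot1\{|s|\le1\}-1$. The sources are normalized by $ES_i=E\kappa(S_i)=0$, and their densities are absolutely continuous. Put
$$\sigma_i^2=ES_i^2,\quad v_i=E[S_i(1+\kappa(S_i))],\quad u_i=E[S_i\phi_i(S_i)(1+\kappa(S_i))],$$
$$\beta_i=\frac{(1-u_i)\sigma_i^2}{\sigma_i^2-v_i^2},\qquad \alpha_i=-\frac{\beta_iv_i}{\sigma_i^2}.\tag{2.1}$$
Here $v_i^2<\sigma_i^2$ by the Cauchy–Schwarz inequality, since $v_i=ES_i\kappa(S_i)$. The efficient score is $\mathbf l^*=vec(MW_P^{-T})$, where
$$M_{ij}=-\phi_i(S_i)S_j\quad(i\ne j),\qquad M_{ii}=\alpha_iS_i+\beta_i\kappa(S_i).$$
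Let $\mathbf I_{\rm eff}=E\,\mathbf l^*\mathbf l^{*T}$ and $\bar{\mathbf I}=E\,vec(M)vec(M)^T$.

Integration by parts gives
$$E\phi_i(S_i)=0,\qquad ES_i\phi_i(S_i)=1,\qquad 1-u_i=2\{r_i(1)+r_i(-1)\}.\tag{2.2}$$
By independence, $EM_{ij}M_{kl}=0$ unless $\{i,j\}=\{k,l\}$. Also $EM_{ii}^2=\beta_i^2(1-v_i^2/\sigma_i^2)=\beta_i(1-u_i)$. Hence $\bar{\mathbf I}$ acts on a matrix $H$ by
$$(\bar{\mathbf I}H)_{ij}=\sigma_j^2E[\phi_i^2(S_i)]H_{ij}+H_{ji}\quad(i\ne j),\qquad(\bar{\mathbf I}H)_{ii}=\beta_i(1-u_i)H_{ii}.\tag{2.3}$$
Since $\sigma_i^2E\phi_i^2(S_i)\ge1$, with equality only for a Gaussian source, $\bar{\mathbf I}$ is invertible when at most one source is Gaussian and every $u_i\neq1$.

2.2. *The EFFICA iteration.* For source $i$, divide an interval $\mathcal J_{ni}=[\underline b_{ni},\overline b_{ni}]$ into cells of length $\delta_{ni}$. Let $B=B^{(i)}_n$ be the vector of cubic B-splines on these knots that are supported in $\mathcal J_{ni}$.

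Write a candidate matrix as $W=(I+H)W_P$, so that $Y=WX=S+HS$. The fitted score is $\hat\phi_i=\hat\gamma^TB$, where
$$\hat\gamma=A_n^{-1}D_n,\qquad A_n(H)=P_nB(Y_i)B(Y_i)^T,\qquad D_n(H)=P_nB'(Y_i).$$
Set
$$\hat M_{ij}=-\hat\phi_i(Y_i)\tilde Y_j\quad(i\ne j),\qquad\hat M_{ii}=\hat\alpha_iY_i+\hat\beta_i\tilde\kappa(Y_i).$$
For EFFICA, $\tilde Y_j=Y_j$ and $\tilde\kappa=\kappa$. The quantities $\hat\sigma_i^2,\hat v_i,\hat u_i,\hat\alpha_i,\hat\beta_i$ are defined as in Section 2.1, with $(P_n,Y_i,\hat\phi_i,\tilde\kappa)$ in place of $(E,S_i,\phi_i,\kappa)$.

With $\hat{\mathbf l}=vec(\hat MW^{-T})$, one step of the algorithm adds $(P_n\hat{\mathbf l}\hat{\mathbf l}^T)^{-1}P_n\hat{\mathbf l}$ to $vec(W)$. Since $\hat{\mathbf l}=(W^{-1}\otimes I)vec(\hat M)$, it replaces $W$ by $(I+\Delta)W$, where
$$\Delta=\Sigma_n^{-1}e_n,\qquad e_n(H)=P_n\hat M,\qquad\Sigma_n(H)=P_n\,vec(\hat M)vec(\hat M)^T.$$
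The iterates $\hat W^{(\ell)}=(I+H^{(\ell)})W_P$ therefore satisfy
$$H^{(\ell+1)}=\Psi_n(H^{(\ell)}),\qquad\Psi_n(H)=H+\Delta+\Delta H.\tag{2.4}$$

2.3. *A regularized iteration.* Fix a smooth symmetric density $K$ supported in $[-1,1]$. Let $\eta=n^{-1/3}$, $T_n=\min_k\delta_{nk}^{-2}$ and $\chi(y)=T_n\tanh(y/T_n)$. *Regularized EFFICA* is the same iteration with
$$\tilde\kappa(y)=\int\kappa(y+\eta x)K(x)\,dx,\qquad\tilde Y_j=\chi(Y_j)+P_n\{Y_j-\chi(Y_j)\}.$$
The first change smooths the jumps. The second clips extreme values while preserving the sample mean.

## 3. Asymptotic properties.

The starting value is assumed to satisfy
$$P(|\hat W^{(0)}-W_P|\le\varepsilon_n)\to1,\qquad\varepsilon_n\to0,\qquad\sqrt n\,\varepsilon_n\to\infty.\tag{3.1}$$
We keep three conventions of [5]. The knots are nonrandom. The information matrix is invertible, as the conclusion presupposes. Finally $\delta_{nk}\to0$, which is regarded there as a consequence of C6.

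Let $f_w$ and $\phi_w$ be the density and score of $wX$, let $W_k$ be the $k$th row of $W$, and let $\Omega_n=\{W:|W-W_P|<\varepsilon_n\}$. The hypotheses of Chen and Bickel's theorem are the following, for every $k$.

- **C1.** $W_P$ is invertible.
- **C2.** $S_k$ has mean zero, finite variance and absolute median one, and $E\phi_k^2(S_k)<\infty$.
- **C3.** The functions $r_k(t)$, $r_k'(t)$ and $tr_k'(t)$ are bounded.
- **C4.** For $i\ne k$ and $j\ne k$, $\sup_{\Omega_n}|(P_n-P)F_W|=o_P(1)$ when $F_W$ is $\phi_{W_k}(W_kX)X_i$, $\phi'_{W_k}(W_kX)X_i^2$ or $\phi'_{W_k}(W_kX)(W_iX)X_j$.
- **C5.** $r_k\ge c_1\delta_{nk}$ on $\mathcal J_{nk}$ and $r_k\le c_2\delta_{nk}$ elsewhere, with constants $c_1,c_2>0$.
- **C6.** Uniformly on $\mathcal J_{nk}$ and over $\Omega_n$, $\delta_{nk}\phi_{W_k}=O(1)$ and $\delta_{nk}\phi'''_{W_k}=o(1)$.
- **C7.** $\varepsilon_n\delta_{nk}^{-11/2}(\overline b_{nk}-\underline b_{nk})\to0$.

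We shall need neither C4 nor the bounds in C6. For the unaltered algorithm we use a tail condition instead.

- **C8.** $\delta_{nk}^{-2}E[|S|^2\min(1,\varepsilon_n|S|/\delta_{nk})]\to0$.

Since $\min(1,x)\le x^{4/9}$, this expression is at most $(\varepsilon_n\delta_{nk}^{-11/2})^{4/9}E|S|^{22/9}$. By C5, the length of $\mathcal J_{nk}$ is bounded away from zero. Thus *C8 follows from the other conditions whenever $E|S|^{22/9}<\infty$*, for example for $t(3)$ sources. For any sources of finite variance, C8 holds if $\delta_{nk}\to0$ slowly enough.

**THEOREM 3.1.** *Assume* (3.1), C1–C3, C5 *and* C7.

(a) *With probability tending to one, regularized EFFICA converges to a limit $\hat W$, and*
$$\sqrt n\,vec(\hat W-W_P)=\mathbf I_{\rm eff}^{-1}\sqrt n\,P_n\mathbf l^*+o_P(1),\tag{3.2}$$
$$\sqrt n\,vec(\hat WW_P^{-1}-I)\to_d\mathcal N(0,\bar{\mathbf I}^{-1}).\tag{3.3}$$

(b) *If* C8 *also holds, then all iterates of unaltered EFFICA are defined with probability tending to one, and*
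$$\sup_{\ell\ge\log n}\left|\sqrt n\,vec(\hat W^{(\ell)}-W_P)-\mathbf I_{\rm eff}^{-1}\sqrt n\,P_n\mathbf l^*\right|=o_P(1).$$
*Thus* (3.2) *and* (3.3) *hold for every limit point of the iteration, and under every stopping rule that takes at least $\log n$ steps.*

## 4. Proof of Theorem 3.1.

Put $\varepsilon=|W_P^{-1}|\varepsilon_n$, so that $|H^{(0)}|\le\varepsilon$ with probability tending to one. From now on, *all order symbols are uniform over $|H|\le\varepsilon$*, and $\nabla$ denotes differentiation in $H$. Let
$$\xi=\bar{\mathbf I}^{-1}P_nM=O_P(n^{-1/2}),\qquad\mathcal B_n=\{H:|H-\xi|\le n^{-1/2}\}.$$
Propositions 5.2–5.4 establish the following facts.

- **[A]** $\Sigma_n(H)=\bar{\mathbf I}+o_P(1)$.
- **[B]** $e_n(H)=P_nM-\bar{\mathbf I}H+o_P(|H|+n^{-1/2})$.
- **[C]** For the regularized iteration, $\nabla e_n=-\bar{\mathbf I}+o_P(1)$ uniformly on $\mathcal B_n$.

PROOF OF THEOREM 3.1. By [A] and [B], $\Delta=\xi-H+o_P(|H|+n^{-1/2})$. By (2.4), there is $\lambda_n=o_P(1)$ such that
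$$|\Psi_n(H)-\xi|\le\lambda_n(|H-\xi|+n^{-1/2})\qquad\text{for all }|H|\le\varepsilon.$$
With probability tending to one, $\lambda_n\le1/3$ and $|\xi|+n^{-1/2}\le\varepsilon/2$. Then $\Psi_n$ maps the ball $|H|\le\varepsilon$ into itself, and induction gives
$$|H^{(\ell)}-\xi|\le2\varepsilon\,3^{-\ell}+\tfrac32\lambda_nn^{-1/2}.$$
Hence $\sup_{\ell\ge\log n}|H^{(\ell)}-\xi|=o_P(n^{-1/2})$ for both algorithms. Now $vec(\xi W_P)=\mathbf I_{\rm eff}^{-1}P_n\mathbf l^*$, and $\sqrt n\,\xi\to_d\mathcal N(0,\bar{\mathbf I}^{-1})$. This proves everything except the existence of the limit in (a).

For that, note that with probability tending to one all iterates with $\ell\ge\log n$ lie in the convex set $\mathcal B_n$. By [A],
$$H^{(\ell+1)}-H^{(\ell)}=(\bar{\mathbf I}^{-1}+o_P(1))\,e_n(H^{(\ell)}).$$
By [C], it follows that $|e_n(H^{(\ell+1)})|\le\frac12|e_n(H^{(\ell)})|$ for all such $\ell$, with probability tending to one. The steps are then summable. □

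## 5. Propositions 5.1–5.4.

Fix $i$ and write $r,\phi,\delta$ for $r_i,\phi_i,\delta_{ni}$. By (3.1) and C7,
$$n^{-1/2}=o(\varepsilon),\qquad\varepsilon=o(\delta^5).\tag{5.1}$$
Define
$$A=EA_n(0),\quad D=ED_n(0),\quad\gamma=A^{-1}D,\quad g=\gamma^TB,\quad\theta=\min(1,\varepsilon|S|/\delta).$$
The function $g$ is the deterministic spline with which all fits are compared. We use three groups of facts, verified in the Appendix.

*Splines.* For $p=0,1,2$,
$$|B^{(p)}|\le C\delta^{-p},\quad\lambda_{\min}(A)\ge c\delta^2,\quad|\gamma|\le C\delta^{-1},\tag{5.2}$$
$$E(g-\phi)^2(S_i)\to0,\qquad Eg'(S_i)\to E\phi^2(S_i).\tag{5.3}$$
In particular $|g^{(p)}|\le C\delta^{-1-p}$. Since $|Y_i-S_i|\le\varepsilon|S|$, this gives
$$|g(Y_i)-g(S_i)|\le C\theta\delta^{-1},\qquad|g'(Y_i)-g'(S_i)|\le C\theta\delta^{-2}.\tag{5.4}$$

*The factor $\tilde Y_j$.* For $j\ne i$ there is a function $U_j$ of $S_j$, depending on $n$, with the properties below. For EFFICA, simply $U_j=S_j$.

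- **(M1)** $EU_j=0$, $|U_j|\le C(1+|S_j|)$ and $E(U_j-S_j)^2\to0$. At $H=0$, $\tilde Y_j=U_j+c_n$, where $c_n=o_P(n^{-1/2})$ is common to all observations.
- **(M2)** $\tilde Y_j$ depends only on row $j$ of $H$, and $\|\partial\tilde Y_j/\partial H_{jk}-S_k\|_n=o_P(1)$. Hence $\|\tilde Y_j-U_j\|_n=O_P(\varepsilon)$.
- **(M3)** $\tau:=\delta^{-2}E[\theta(1+|S|)|U_j|]\to0$.

Nothing else about $\tilde Y_j$ is used, and C8 enters only through (M3).

*Indicators.* For fixed $f\in L^2(P)$, uniformly in $|y|\le\eta$,
$$E\Big[f^2\sup_{H,y}|\kappa(Y_i+y)-\kappa(S_i)|^2\Big]\to0,\tag{5.5}$$
$$(P_n-P)[f\{\kappa(Y_i+y)-\kappa(S_i)\}]=o_P(n^{-1/2}).\tag{5.6}$$

**PROPOSITION 5.1.** *We have $|\hat\gamma-\gamma|=O_P(\varepsilon\delta^{-4})$ and $|\nabla\hat\gamma|=O_P(\delta^{-4})$.*

PROOF. By (5.2),
$$E|A_n(0)-A|^2\le C/n,\qquad|\nabla A_n|\le C\delta^{-1}P_n|S|,$$
$$E|D_n(0)-D|^2\le C/(n\delta^2),\qquad|\nabla D_n|\le C\delta^{-2}P_n|S|.$$
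Thus $|A_n-A|=O_P(\varepsilon\delta^{-1})=o_P(\delta^2)$ and $|D_n-D|=O_P(\varepsilon\delta^{-2})$. In particular, $A_n^{-1}$ has operator norm $O_P(\delta^{-2})$. Both claims now follow from
$$\hat\gamma-\gamma=A_n^{-1}\{D_n-D-(A_n-A)\gamma\},\qquad\nabla\hat\gamma=A_n^{-1}\{\nabla D_n-(\nabla A_n)\hat\gamma\}.\qquad\square$$

**PROPOSITION 5.2.** *We have $\hat\alpha_i=\alpha_i+o_P(1)$, $\hat\beta_i=\beta_i+o_P(1)$ and $\|\hat M-M\|_n=o_P(1)$. Consequently* [A] *holds.*

PROOF. Let $Z$ be $1$ or $U_j$, with $j\ne i$. By (5.2) and (5.4),
$$\|\{\hat\phi_i(Y_i)-\phi(S_i)\}Z\|_n\le C|\hat\gamma-\gamma|\,\|Z\|_n+C\delta^{-1}\|\theta Z\|_n+\|(g-\phi)(S_i)Z\|_n=o_P(1).\tag{5.7}$$
Indeed, the first term is controlled by Proposition 5.1. The second has mean square $O(\varepsilon^2\delta^{-4})$ if $Z=1$ and $O(\tau)$ if $Z=U_j$. The third has mean square $E(g-\phi)^2(S_i)\,EZ^2\to0$. Each term on the right of
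$$M_{ij}-\hat M_{ij}=\hat\phi_i(Y_i)(\tilde Y_j-U_j)+\{\hat\phi_i(Y_i)-\phi(S_i)\}U_j+\phi(S_i)(U_j-S_j)$$
therefore has norm $o_P(1)$. The first is $O_P(\varepsilon/\delta)$, the second is covered by (5.7), and the third by (M1) and independence.

By (5.5), $\tilde\kappa(Y_i)-\kappa(S_i)$ and $Y_i\tilde\kappa(Y_i)-S_i\kappa(S_i)$ have norm $o_P(1)$, as does $Y_i-S_i$. Combine this with (5.7) for $Z=1$. The Cauchy–Schwarz inequality and the law of large numbers show that $\hat\sigma_i^2,\hat v_i,\hat u_i$ are uniformly consistent, and hence so are $\hat\alpha_i,\hat\beta_i$. This gives $\|\hat M_{ii}-M_{ii}\|_n=o_P(1)$. The same two tools then give [A]. □

**PROPOSITION 5.3.** *Statement* [B] *holds. Moreover, for $i\ne j$,*
$$\nabla\{e_n(H)+\bar{\mathbf I}H\}_{ij}=o_P(1).\tag{5.8}$$

PROOF. *Off-diagonal entries.* Write
$$-(e_n)_{ij}=P_ng(Y_i)\tilde Y_j+(\hat\gamma-\gamma)^Tb,\qquad b(H)=P_nB(Y_i)\tilde Y_j.\tag{5.9}$$
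The vector $B(S_i)U_j$ is centered and has bounded second moment, so $|b(0)|=O_P(n^{-1/2})$. Also $|\nabla b|=O_P(\delta^{-1})$, so $|b|=O_P(\varepsilon/\delta)$. By Proposition 5.1, the last term of (5.9) is $o_P(n^{-1/2})$ at $H=0$, and its gradient is $O_P(\varepsilon\delta^{-5})=o_P(1)$.

At $H=0$, the first term on the right of (5.9) is $P_n\phi(S_i)S_j+o_P(n^{-1/2})$. This is because $g(S_i)U_j-\phi(S_i)S_j$ is centered and tends to zero in $L^2$, while $c_nP_ng(S_i)=o_P(n^{-1/2})$.

This first term depends only on rows $i$ and $j$ of $H$. By (5.3), (5.4), (M2) and (2.2), its derivative in $H_{jk}$ is
$$P_n\phi(S_i)S_k+o_P(1)=1\{k=i\}+o_P(1).$$
By (5.4) and (M2), its derivative in $H_{ik}$ is
$$P_ng'(Y_i)S_k\tilde Y_j=P_ng'(S_i)S_kU_j+O_P(\varepsilon\delta^{-2}+\tau).$$
Split the last average according to whether $\theta=1$ or $\theta<1$. The first part has $L^1$ norm $O(\tau)$. In the second, $|S||U_j|\le C\theta(\delta/\varepsilon)^2$, so its variance is $O(\tau/(n\varepsilon^2))$. The average is therefore within $o_P(1)$ of its mean, which is
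$$1\{k=j\}\,Eg'(S_i)\,ES_jU_j\to1\{k=j\}\,\sigma_j^2E\phi^2(S_i).$$
Comparison with (2.3) proves (5.8). Integrating from $0$ to $H$ gives the off-diagonal part of [B].

*Diagonal entries.* Write $Y_i=(1+H_{ii})S_i+R$. Then $R$ is independent of $S_i$, with $ER=0$ and $ER^2=O(|H|^2)$. Let $F$ be the distribution function of $S_i$. Since $r$ is Lipschitz, Taylor's formula and (2.2) give
$$\begin{aligned}P\kappa(Y_i+y)&=2E\Big[F\Big(\frac{1-y-R}{1+H_{ii}}\Big)-F\Big(\frac{-1-y-R}{1+H_{ii}}\Big)\Big]-1\\&=-(1-u_i)H_{ii}-2y\{r(1)-r(-1)\}+O(|H|^2+y^2).\end{aligned}$$
For EFFICA take $y=0$. For the regularized iteration, average over $y=\eta x$ with weight $K$; the term linear in $y$ cancels, and $\eta^2=o(n^{-1/2})$. In both cases (5.6) yields
$$P_n\tilde\kappa(Y_i)=P_n\kappa(S_i)-(1-u_i)H_{ii}+o_P(|H|+n^{-1/2}).\tag{5.10}$$
Also $P_nY_i=P_nS_i+O_P(\varepsilon n^{-1/2})$. Multiply these expansions by $\hat\beta_i$ and $\hat\alpha_i$, add, and apply Proposition 5.2 and (2.3). □

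Part (b) of the theorem is now proved. The last proposition serves only for the existence of the limit in (a).

**PROPOSITION 5.4.** *Statement* [C] *holds.*

PROOF. By (5.8), only the diagonal entries remain. We have
$$\frac{\partial(e_n)_{ii}}{\partial H_{ik}}=\frac{\partial\hat\alpha_i}{\partial H_{ik}}P_nY_i+\frac{\partial\hat\beta_i}{\partial H_{ik}}P_n\tilde\kappa(Y_i)+\hat\alpha_iP_nS_k+\hat\beta_iP_n\tilde\kappa'(Y_i)S_k.$$
The function $y(1+\tilde\kappa(y))$ is bounded, with derivative $O(\eta^{-1})$. By Proposition 5.1, the gradients of $\hat\sigma_i^2,\hat v_i,\hat u_i$, and so of $\hat\alpha_i,\hat\beta_i$, are $O_P(\delta^{-4}+\delta^{-1}\eta^{-1})$. This is $o_P(n^{1/2})$, since $\delta^{-1}=o(n^{1/10})$ by (5.1). On $\mathcal B_n$, both $P_nY_i$ and $P_n\tilde\kappa(Y_i)$ are $O_P(n^{-1/2})$, by (5.10). The first three terms are thus $o_P(1)$.

For the fourth, put $K_\eta(y)=\eta^{-1}K(y/\eta)$ and note that
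$$\tilde\kappa'(y)=-\eta^{-1}\!\int\kappa(y+\eta x)K'(x)\,dx=2K_\eta(y+1)-2K_\eta(y-1).$$
The first form and (5.6) allow us to replace $P_n$ by $P$, at a cost $O_P(n^{-1/2}/\eta)=o_P(1)$. Condition on the sources other than $S_i$. Since $r$ is bounded and Lipschitz, the second form gives
$$P\tilde\kappa'(Y_i)S_k=1\{k=i\}\int\tilde\kappa'(y)\,y\,r(y)\,dy+O(\varepsilon)\to-(1-u_i)1\{k=i\}.$$
This agrees with (2.3). □

## 6. Two counterexamples.

This section concerns unaltered EFFICA. To check C4 we use the classical uniform law of large numbers. It applies to functions that depend continuously on a parameter in a compact set and have an integrable envelope ([14], Example 19.8).

If every ratio $r_k^{(p)}/r_k$ is bounded, the convolution formula shows that every $f_w^{(p)}/f_w$ is bounded, uniformly for $w$ near row $k$ of $W_P$. Then C4 and C6 hold for that $k$. Thus logistic sources satisfy C1–C8, with $\varepsilon_n=n^{-1/3}$, $\delta_{nk}\asymp n^{-1/20}$ and $\mathcal J_{nk}=\{r_k\ge n^{-1/20}\}$.

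**PROPOSITION 6.1.** *Under the hypotheses of Theorem* 3.1(b), *if all sources are symmetric, the probability that EFFICA converges tends to zero.*

PROOF. Symmetry gives $P[Y_i(1+\kappa(Y_i))]=0$ for all $H$. Hence (5.6) implies
$$\hat v_i(H)=\hat v_i(0)+o_P(n^{-1/2})=O_P(n^{-1/2}).\tag{6.1}$$
By (2.1),
$$n(e_n)_{11}=\hat\beta_1\{nP_n\kappa(Y_1)-Q_n(H)\},\qquad Q_n(H)=n\hat v_1P_nY_1/\hat\sigma_1^2.$$
Here $nP_n\kappa(Y_1)$ is an integer, $\hat\beta_1\to\beta_1>0$, and $Q_n(H)=Q_n(0)+o_P(1)$. The limit law of $Q_n(0)$ is that of a product of two jointly normal variables with positive variances. It has no atoms. So the distance from $Q_n(0)$ to the integers is bounded away from zero in probability, and $\inf_{|H|\le\varepsilon}|e_n(H)|>0$ with probability tending to one.

The iterates stay in this ball. If they converged, then $\Delta\to0$ by (2.4), and $e_n(H^{(\ell)})\to0$ by [A], a contradiction. □

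**PROPOSITION 6.2.** *There is a model satisfying* (3.1) *and* C1–C7 *in which, along a subsequence of $n$ and on events of probability bounded away from zero, $\inf_\ell\sqrt n\,|\hat W^{(\ell)}-W_P|\to\infty$.*

PROOF. *The model.* Take $m=2$ and $W_P=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, so that $X_2=S_1$. For $\nu\ge1$ let
$$a_\nu=10^\nu,\qquad t_\nu=\exp(a_\nu^4),\qquad p_\nu=1/(a_\nu t_\nu^2).$$
Let $r_1\propto e^{-V}$, where $V$ is smooth and even, with $V(10y)=1000V(y)$ for $y\ge1$. On $[1,10]$ we require that $1\le V\le6000$, that $V(y)=6-y$ for $y\le4$, and that $V(y)\le100$ exactly when $y\le5$. We choose $V$ on $(-1,1)$ to make the absolute median one. Then $V\asymp|y|^3$ at infinity, and $\phi_1=-a_\nu^2$ on $[a_\nu,4a_\nu]$.

Let $S_2$ be the sum of two independent variables. One equals $\pm t_\nu$ with probability $p_\nu/2$ each, for $\nu\ge1$, and is zero otherwise. The other is a $t(5)$ variable, scaled to give $S_2$ absolute median one. Then $ES_2^2<\infty$, $r_2(s)\ge c(1+|s|)^{-6}$, and every $r_2^{(p)}/r_2$ is bounded.

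Let $E_{12}$ be the matrix unit, and put $G=\bar{\mathbf I}^{-1}E_{12}$, $\omega=G_{12}>0$ and $n_\nu=\lceil\omega/(2p_\nu)\rceil$. For $n_\nu\le n<n_{\nu+1}$ take $\varepsilon_n=n^{-1/3}$ and
$$\mathcal J_{n1}=[-5a_\nu,5a_\nu],\quad\delta_{n1}\asymp e^{-100a_\nu^3},\qquad\mathcal J_{n2}=[-2t_{\nu-1},2t_{\nu-1}],\quad\delta_{n2}\asymp t_{\nu-1}^{-6}.$$

*The conditions.* Both mesh sizes eventually exceed $n^{-1/100}$. Conditions C1–C3, C5 and C7 follow from the definitions, and the remark above gives C4 and C6 for $k=2$.

For $k=1$, we have $|r_1^{(p)}|\le C_{p,\zeta}r_1^{1-\zeta}$ for every $\zeta\in(0,1)$. By Jensen's inequality the same holds for $f_w$, with $w$ near the first row of $W_P$. So $|\phi_w^{(p)}|\le C_\zeta f_w^{-\zeta}$ for $p\le3$ and every $\zeta>0$. On $\mathcal J_{n1}$ we have $f_w\ge r_1-C\varepsilon a_\nu\ge c\delta_{n1}$, which gives C6. Restricting the convolution integral to values of the second source within distance one of $S_2$ gives
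$$f_w(wX)\ge c\,e^{-C|S_1|^3}(1+|S_2|)^{-6}.$$
The factors multiplying $\phi_w$ and $\phi_w'$ in C4 are $S_1$, $S_1^2$ and $(W_2X)S_1$, which are at most linear in $S_2$. A small $\zeta$ therefore yields integrable envelopes, and C4 holds.

*The fitted score.* Now take $n=n_\nu$ and write $a=a_\nu$, $t=t_\nu$, $\delta=\delta_{n1}$, so that $n\sim\omega at^2/2$. Let $q=Q\phi_1$, with $Q$ as in Appendix A.1. Then $q=-a^2$ on $[1.1a,3.9a]$. On $\mathcal J_{n1}$ we have $|q-\phi_1|\le Ca^2\delta$, except on six end cells. These have probability $O(\delta^2)$, and on them $|q-\phi_1|\le Ca^2$.

Since $g$ is the projection of $\phi_11_{\mathcal J_{n1}}$, it follows that $E(g-q)^2(S_1)\le Ca^4\delta^2$. On $[a,4a]$ we have $r_1\ge c\delta^{1/20}$. Equivalence of norms for cubics gives $|g-q|^2\le Ca^4\delta^{19/20}\to0$ on each cell there. By Proposition 5.1,
$$\hat\phi_1=-a^2+o_P(1)\quad\text{uniformly on }[1.2a,3.8a].\tag{6.2}$$

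*One large observation.* We have $P(|S_2|>n^{1/4})\sim p_\nu\sim\omega/(2n)$. So with probability bounded away from zero, exactly one observation has $|S_2|>n^{1/4}$, and its source vector lies within distance one of $(0,t)$. Work on this event. Consider $H=(a/t)Z$ with $Z$ in
$$\mathcal Z=\{Z:\ |Z|\le4|G|/\omega,\ \ 3/2\le z:=Z_{12}\le3\}.$$
These $H$ are $o(\varepsilon_n)$. At the large observation, $Y_1=az+O(1)$ and $Y_2=t+O(a)\notin\mathcal J_{n2}$. Let $L$ be its value of $\hat M$. By (6.2), $L_{12}=a^2t(1+o_P(1))$. Its other entries are $O_P(1)$, because $\hat\alpha_i=O_P(n^{-1/2})$ as in (6.1).

Write $e_n=e^\circ+L/n$ and $\Sigma_n=\Sigma^\circ+LL^T/n$, treating $L$ as a vector. The choices $\tilde Y_1=Y_1$ and $\tilde Y_2=Y_21\{|S_2|\le n^{1/4}\}$ satisfy (M1)–(M3), with $\tau=O(\varepsilon\delta_{ni}^{-3}n^{1/4})$. Their only effect is to set $L_{12}$ to zero. Hence [A] and [B] hold for $\Sigma^\circ$ and $e^\circ$. As $n^{-1/2}=o(a/t)$,
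$$d:=(\Sigma^\circ)^{-1}e^\circ=-(a/t)(Z+o_P(1)),\qquad h:=(\Sigma^\circ)^{-1}L=a^2t(G+o_P(1)).$$
The Sherman–Morrison formula gives $\Delta=d+\rho h$, where
$$\rho=\frac{1-L^Td}{n+L^Th}=\frac{z+o_P(1)}{\omega at^2},\qquad L^T\Delta=1-n\rho=1-\frac z2+o_P(1).$$
Thus $\Delta=(a/t)(-Z+zG/\omega+o_P(1))$, and the last identity gives the sharper estimate $\Delta_{12}=(1-z/2+o_P(1))/(a^2t)$. Since $\Delta H=O_P(a^2/t^2)$, the next iterate $(a/t)Z'$ satisfies
$$Z'=\frac{zG}{\omega}+o_P(1),\qquad z'=\Big(1-\frac1{2a^3}\Big)z+\frac{2+o_P(1)}{2a^3},$$
uniformly on $\mathcal Z$. So $\mathcal Z$ is invariant, outside an event of vanishing probability.

Start at $Z=2G/\omega$ when $n=n_\nu$, and at $W_P$ for other $n$. Then (3.1) holds, while $\inf_\ell\sqrt n\,H^{(\ell)}_{12}\ge\sqrt n\,a/t\to\infty$ on the events described. □

This example uses the range of indices in C4 that is printed in the theorem of [5]. We do not settle whether C4, imposed for all indices and together with C6, could replace C8 in part (b).

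## 7. Conclusion.

Efficiency of EFFICA rests on the $L^2$ convergence of one spline projection per source and on a linear expansion of the estimating function. The scores of the mixtures $wX$ play no part. Convergence of the iteration is a separate matter: it fails for the original algorithm with symmetric sources, and holds after regularization.

## APPENDIX

**A.1. Proof of (5.2) and (5.3).** The entries $B_l$ of $B$ are translates of one nonnegative $C^2$ function of $y/\delta$, supported on four cells. At most four are nonzero at any point, so $|B^{(p)}|\le C\delta^{-p}$.

The four translates that meet a cell are linearly independent there. Rescaling and summing over cells gives $\int(x^TB)^2\ge c\delta|x|^2$ for every vector $x$. By C5, $\lambda_{\min}(A)\ge c\delta^2$.

Integration by parts gives $D=E\phi(S_i)B(S_i)$. Thus $g$ is the projection of $\phi$ on the span of $B$ in $L^2(r)$. Consequently
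$$c\delta^2|\gamma|^2\le Eg^2(S_i)\le E\phi^2(S_i),\qquad Eg'(S_i)=E(g\phi)(S_i).$$

It remains to show that $g\to\phi$ in $L^2(r)$. Put $Qf=\sum_lf(x_l)B_l$, where $x_l$ is the midpoint of the support of $B_l$. The $B_l$ sum to one on $\mathcal J_{ni}$, except on three cells at each end. Let $f$ be continuous with compact support in the open set $\{r>0\}$. By C5, a fixed neighborhood of this support lies in $\mathcal J_{ni}$ for large $n$. Hence $Qf\to f$ uniformly. Such $f$ are dense in $L^2(r)$, and $g$ is at least as close to $\phi$ as $Qf$ is. □

**A.2. Proof of (M1)–(M3).** For EFFICA, take $U_j=S_j$ and $c_n=0$. Then (M1) and (M2) are immediate. Property (M3) follows from C8 and the bound $\delta^{-2}E[\theta|S|]\le\varepsilon\delta^{-3}E|S|^2$.

For the regularized iteration, take
$$U_j=\chi(S_j)-E\chi(S_j),\qquad c_n=(P_n-P)\{S_j-\chi(S_j)\}.$$
We have $|\chi(y)|\le|y|$, and $\chi(S_j)\to S_j$ in $L^2$. This gives (M1). Since centering reduces $\|\cdot\|_n$,
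$$\|\partial\tilde Y_j/\partial H_{jk}-S_k\|_n\le\|(1-\chi'(Y_j))S_k\|_n\le\|\tanh^2(2|S|/T_n)S_k\|_n.$$
The right side is $o_P(1)$ by dominated convergence, which gives (M2). Finally, $|U_j|\le2T_n\le2\delta^{-2}$, so $\tau\le C\varepsilon\delta^{-5}\to0$. □

**A.3. Proof of (5.5) and (5.6).** We have
$$|\kappa(Y_i+y)-\kappa(S_i)|\le2\cdot1\big\{\big||S_i|-1\big|\le\varepsilon|S|+\eta\big\}.$$
The right side tends to zero almost surely, so dominated convergence gives (5.5).

A suitably measurable VC class of functions with a square-integrable envelope is Donsker ([14], Theorem 19.14 and Lemma 19.15). In particular, its empirical process is asymptotically equicontinuous in the $L^2(P)$ metric. The slabs $\{s:|ws+y|\le1\}$ are intersections of two half-spaces and form a VC class. The result therefore applies to the functions $f(s)\kappa(ws+y)$, with envelope $|f|$, and (5.6) follows from (5.5). □
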